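# Variable Decorrelation in Linear Regression with Logarithmically Many Layers of Sub-Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CorReg model of Théry, Biernacki and Loridant treats collinearity by splitting the covariates into two layers: independent free covariates, and response covariates whose residuals on the free ones are independent. Most designs admit no such split. We prove that every design admits an approximate version with logarithmically many layers, each covariate being regressed on all covariates of the earlier layers. Let $0<\eta\le 1/2$. Any $d$ linearly independent covariates with variance inflation factors at most $V$ can be arranged in $O(\eta^{-2}\log(2dV))$ layers so that the correlation matrix of all the residuals has its spectrum in $[1-\eta,1+\eta]$. A randomized polynomial-time algorithm finds the layers. It also handles singular designs, by leaving out covariates that are almost entirely explained. For fixed $\eta$ and $V\ge2$, the worst-case number of layers has exact order $\min\{d,\log(dV)\}$. The factor $\eta^{-2}$ is necessary too when $V=d$, $\eta\ge d^{-1/9}$ and $d$ is large. Finally, if the covariance matrix has condition number $\kappa$, then $O(\eta^{-3}\log^2(2\kappa))$ layers suffice whatever $d$ is. In matrix terms, these are paving theorems for the Cholesky factorization.

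**Keywords.** Regression, collinearity, sub-regressions, Cholesky factorization, paving, restricted invertibility

## 1 Introduction

Least squares coefficients are stable and easy to read when the covariates are uncorrelated. Théry, Biernacki and Loridant [18] proposed to recover this situation by modelling the correlations explicitly. In their CorReg model some covariates are free and mutually independent, and each of the others is a linear function of the free ones plus an independent noise. The structure is searched by an MCMC algorithm, without using the response.

This raises a basic question: how far is an arbitrary dataset from having such a structure? Two layers are clearly restrictive. A deeper hierarchy can be flattened by substitution, as noted in [18], but the noises then become correlated. At the other extreme, the Gram–Schmidt process decorrelates any design with $d$ layers of one covariate each. We determine how many layers are needed in the worst case when a small residual correlation is tolerated in every direction.

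The closest general results concern submatrices. Restricted invertibility [2] extracts one nearly uncorrelated group of covariates. Its guaranteed size deteriorates with collinearity, so iterating it gives a bound that is polynomial in the condition number. The solution of the Kadison–Singer problem [15], sharpened in [12, 16] and recently made algorithmic [7, 9, 10], partitions all the covariates into nearly uncorrelated groups. Such a *paving* may require $d$ groups for two-layer CorReg data, and it leaves different groups correlated. Regressing one group on another removes that correlation, but can create new correlations inside the group.

Logarithmic hierarchies are known for special matrices. For diagonally dominant matrices they underlie the sparsified Cholesky solvers [11, 13]. For kernel matrices of elliptic equations, spatial scales provide levels with bounded condition numbers [17]. For general matrices, randomly pivoted Cholesky [3, 6] gives good low-rank approximations, and random groupings give bounds in Kullback–Leibler divergence [14]. These guarantees do not control the extreme eigenvalues of every layer. We know of no earlier logarithmic bound for arbitrary matrices.

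Our idea is to give each covariate a weight, which sets its probability of entering the current layer. When a covariate loses its draw, its weight is raised by exactly the amount that makes a certain inverse matrix a martingale. Two further inverse matrices keep the layer nearly uncorrelated. A criterion built from the weights then contracts geometrically in expectation, whatever the correlations are. Using inverse matrices as barriers comes from Batson, Spielman and Srivastava [1], and controlling them in expectation during a sequential pass follows Cohen, Musco and Pachocki [4].

Section 2 defines layered structures and states the main theorem with its consequences for regression. Section 3 describes the algorithm. Section 4 gives lower bounds, Section 5 a dimension-free bound, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Layered sub-regressions for arbitrary covariates

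### 2.1 Layers of sub-regressions

We represent the covariates by nonzero vectors $x_1,\dots,x_d$ of a Euclidean space, with Gram matrix $\Sigma$. For a fixed $n\times d$ design $X$ with columns $X^j$, take $x_j=X^j/\sqrt n$. For centered random covariates, $\Sigma$ is the covariance matrix.

Let $J_1,\dots,J_L$ be disjoint subsets of $\{1,\dots,d\}$, called *layers*. Put $S_0=\emptyset$ and $S_\ell=J_1\cup\dots\cup J_\ell$. Each $j\in J_\ell$ has a least squares sub-regression

$$x_j=\sum_{k\in S_{\ell-1}}\alpha_{jk}x_k+\varepsilon_j,\qquad \varepsilon_j\perp x_k\quad(k\in S_{\ell-1}). \tag{1}$$

**Definition.** *The structure $(J_1,\dots,J_L)$ is $\eta$-decorrelating if the residuals $(\varepsilon_j)_{j\in S_L}$ are nonzero and all eigenvalues of their correlation matrix lie in $[1-\eta,1+\eta]$. It is complete if $S_L=\{1,\dots,d\}$.*

Residuals of different layers are orthogonal, so the condition can be checked layer by layer. We call the Gram matrix of the residuals of a layer its *conditional covariance*. These matrices are the pivot blocks of a block Cholesky factorization of $\Sigma$.

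**Further notations.** A prime denotes transposition, $\preceq$ the positive semidefinite order, and $\|\cdot\|$ the Euclidean or operator norm. Logarithms are natural. For invertible $\Sigma$, let $\kappa(\Sigma)$ be its condition number and let

$$V(\Sigma)=\max_j\Sigma_{jj}(\Sigma^{-1})_{jj}\le\kappa(\Sigma)$$

be the largest variance inflation factor. Let $\mathcal L(\Sigma,\eta)$ be the least number of layers in a complete $\eta$-decorrelating structure. Neither $V$ nor $\mathcal L$ changes when covariates are rescaled. Throughout, $0<\eta\le1/2$.

**Illustration.** The CorReg model has a complete structure with two layers and exactly uncorrelated residuals. A random walk observed at $d=2^k$ times has one with $k+1$ layers: take the last time, then the midpoint, then the midpoints of both halves, and so on. The next theorem gives an approximate analogue of this dyadic construction for every covariance matrix.

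### 2.2 Main result

**Theorem 1.** *Let $\Sigma$ be any positive semidefinite $d\times d$ matrix with unit diagonal, and let $0<\eta\le1/2$ and $0<\delta\le1$. There is an $\eta$-decorrelating structure such that:*

1. *the number of layers satisfies $L\le\lceil 600\,\eta^{-2}\log(3d/\delta)\rceil$;*
2. *every covariate outside $S_L$ has squared distance less than $\delta$ from the span of the covariates in $S_L$;*
3. *$|S_L|\le\log\det(I+6\Sigma/\delta)$.*

*A randomized algorithm finds it in an expected $O(\eta^{-2}d^3\log(3d/\delta))$ operations of real arithmetic.*

*If $\Sigma$ is invertible, the choice $\delta=1/V(\Sigma)$ gives a complete structure, so that*

$$\mathcal L(\Sigma,\eta)\le\lceil600\,\eta^{-2}\log(3d\,V(\Sigma))\rceil. \tag{2}$$

In particular, $O(\log d)$ layers suffice for fixed $\eta$ whenever the condition number is polynomial in $d$.

### 2.3 Regression and modelling with decorrelated covariates

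Consider a fixed design such that $\Sigma=X'X/n$ has unit diagonal, with $d>n$ allowed. Let $Y=X\beta+\varepsilon_Y$ with $\varepsilon_Y\sim\mathcal N_n(0,\sigma_Y^2I)$. Apply Theorem 1, which does not use $Y$. Let $E$ have columns $\sqrt n\,\varepsilon_j$ for $j\in S_L$, and let $D$ be the diagonal part of $E'E$.

**Corollary 1.** *The least squares estimate $\hat\theta$ of $Y$ on $E$ satisfies*

$$\frac{\sigma_Y^2}{1+\eta}D^{-1}\preceq\operatorname{Var}(\hat\theta)\preceq\frac{\sigma_Y^2}{1-\eta}D^{-1},$$

$$\frac1n\,\mathbb E\|E\hat\theta-X\beta\|^2\le\delta\Big(\sum_{j\notin S_L}|\beta_j|\Big)^2+\frac{\sigma_Y^2}{n}\log\det(I+6\Sigma/\delta).$$

The first line follows from $(1-\eta)D\preceq E'E\preceq(1+\eta)D$. For the second, $E$ spans the same space as the retained covariates. Item 2 and the triangle inequality bound the bias, and item 3 bounds the variance $\sigma_Y^2|S_L|/n$.

For $j\in J_\ell$, the estimate $\hat\theta_j$ is the coefficient of $X^j$ in the regression of $Y$ on the first $\ell$ layers. All coefficients are therefore read from $L$ nested marginal regressions, where Gram–Schmidt needs one per covariate.

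**Corollary 2.** *Let the covariates be Gaussian with invertible covariance $\Sigma$, and take the complete structure of Theorem 1. Replace the residuals in (1) by independent Gaussian noises with the same variances. The covariance $\Sigma^*$ of the resulting model satisfies*

$$(1-\eta)\Sigma^*\preceq\Sigma\preceq(1+\eta)\Sigma^*.$$

Indeed, both models apply the same linear map to their noises, and the two noise covariances satisfy these inequalities by definition.

**Remarks**

- The model can be fitted from $n\ge25d/\eta^2$ independent observations of a centered Gaussian vector. By the singular value bound recalled in Section 8.3, the empirical covariance lies between $(1-\eta)\Sigma$ and $(1+\eta)\Sigma$ with probability at least $1-2e^{-d/2}$. It then has inflation factors at most $3V(\Sigma)$, and the fitted covariance is within a factor $(1+\eta)/(1-\eta)$ of $\Sigma$ in every direction.
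- The sub-regressions (1) need not be short.
- The vector $\hat\theta$ estimates marginal coefficients. We do not claim a smaller variance for estimating $\beta$ itself.

## 3 Selection of the layers

### 3.1 Designing a criterion

The algorithm maintains a set $\mathcal A$ of *active* covariates. Each has a residual $r_j$ on the layers already built, with $\|r_j\|^2\ge\delta$, and a weight $w_j>0$. The weights satisfy

$$T=I-\sum_{j\in\mathcal A}w_jr_jr_j'\succ0. \tag{3}$$

Define

$$\Phi=\sum_{j\in\mathcal A}\frac{r_j'T^{-1}r_j}{w_j},\qquad \Psi=\sum_{j\in\mathcal A}\frac{\|r_j\|^2}{w_j}\le\Phi. \tag{4}$$

The criterion $\Phi$ rewards two kinds of progress: smaller residuals, and weaker collinearity, which permits larger weights.

### 3.2 Building one layer in one pass

At the start of a pass, let $N$ be the correlation matrix of the active residuals minus the identity, and set

$$p_j=w_j\|r_j\|^2,\qquad \zeta=1+\frac8\eta,\qquad \gamma=\frac{\eta^2}{18},\qquad z_j=\frac{\zeta}{p_j},\qquad q_j=\gamma p_j.$$

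These quantities and the vectors $r_j$ stay fixed during the pass. By (3), $p_j<1$.

Every active index is initially *pending* and becomes *accepted* or *refused* when visited. We maintain three matrices.

- **Two barriers.** Let $K_\pm$ be the matrix $\eta I\pm N+\operatorname{diag}(z_j\mathbf 1_{\{j\text{ pending}\}})$ restricted to the indices not refused. Let $H_\pm$ be its inverse, padded with zeros. A pending index has the *margins* $s_j^\pm=1/(H_\pm)_{jj}-z_j$.
- **The weight matrix.** Restrict the quadratic form $T$, with the current weights, to the orthogonal complement of the accepted residuals. Let $B$ be its inverse there, extended by zero.

Visit the active indices in increasing order. Call $j$ *eligible* if both its margins are at least $\eta/2$ when it is visited.

- If $j$ is not eligible, refuse it.
- If $j$ is eligible, accept it with probability $q_j$. Otherwise refuse it and replace $w_j$ by $w_j+q_j/(r_j'Br_j)$.

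The accepted indices, if any, form the next layer and leave $\mathcal A$. Update the other residuals, and discard from $\mathcal A$ those of squared norm less than $\delta$.

### 3.3 The complete algorithm

- **Initialization:** $\mathcal A=\{1,\dots,d\}$, $r_j=x_j$ and $w_j=1/(2d)$.
- **One round:** if $\Phi>8\Psi$, halve all weights. Otherwise perform one pass.
- **Stopping:** stop when $\mathcal A$ is empty. Restart if this has not happened after $\lceil600\,\eta^{-2}\log(3d/\delta)\rceil$ rounds.

## 4 Optimality on three families of designs

Each of the parameters $d$, $V$ and $\eta$ can force additional layers.

**Theorem 2.** *Let $0<\eta\le1/2$.*

*(a) The $d\times d$ matrix $\Sigma=(I+\mathbf 1\mathbf 1')^{-1}$ has $V(\Sigma)<2$ and $\mathcal L(\Sigma,\eta)\ge\log(1+\eta d)/(2\eta)$.*

*(b) For integers $1\le k\le d$, some positive definite $d\times d$ matrix has $V(\Sigma)\le500^{k-1}$ and $\mathcal L(\Sigma,\eta)\ge k$.*

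*(c) For integers $m\ge1$ and $d\ge m^3\eta^{-8}$, some positive definite $d\times d$ matrix has $\kappa(\Sigma)\le65^m$ and $\mathcal L(\Sigma,\eta)\ge m/(17\eta^2)$.*

Let $\mathcal L^*(d,V,\eta)$ be the maximum of $\mathcal L(\Sigma,\eta)$ over positive definite $d\times d$ matrices with $V(\Sigma)\le V$.

**Corollary 3.** *For all $d$, all $V\ge2$ and $0<\eta\le1/2$,*

$$\tfrac19\min\{d,\log(dV)\}\le\mathcal L^*(d,V,\eta)\le\min\{d,\lceil600\,\eta^{-2}\log(3dV)\rceil\}.$$

*For large $d$, $\mathcal L^*(d,d,\eta)=\Theta(\eta^{-2}\log d)$ uniformly over $d^{-1/9}\le\eta\le1/2$.*

To see this, note that concavity gives $\log(1+\eta d)\ge\eta\log(1+d)$. Hence (a) yields the lower bound $\frac12\log d$, while (b) yields $\min\{d,\frac17\log V\}$. The larger of the two is at least the stated bound. The upper bound combines (2) with Gram–Schmidt. For the last assertion, take $m=\lfloor\log d/\log65\rfloor$ in (c).

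**Remark**

- Other sub-regression coefficients cannot avoid these bounds. Suppose any linear model with $L$ layers and independent noises has a covariance $\Sigma^*$ with $\Sigma^*\preceq\Sigma\preceq(1+\eta)\Sigma^*$. Schur complements preserve the semidefinite order, so each conditional covariance of $\Sigma$ lies between a diagonal matrix and $1+\eta$ times that matrix. The same layers are then $\eta$-decorrelating.

## 5 A bound independent of the number of covariates

The design in Theorem 2(a) has small inflation factors but condition number $d+1$. Once the condition number is bounded, the dependence on $d$ disappears.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for every positive definite $\Sigma$ and $0<\eta\le1/2$,*

$$\mathcal L(\Sigma,\eta)\le C_0\,\eta^{-3}\log(2V(\Sigma))\,\log(2\kappa(\Sigma)).$$

This is an existence statement. Unlike Theorem 1, it relies on the Kadison–Singer theorem, in the forms proved in [12] and [16].

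## 6 Conclusion and perspectives

Describing collinearity by sub-regressions with uncorrelated noises requires no structural hypothesis, provided one accepts a small spectral error, logarithmically many layers and possibly long sub-regressions. The layers can be found in polynomial time. For fixed accuracy, their number is optimal in the worst case up to a constant factor.

Two questions remain open. The best dimension-free bound lies between the orders $\eta^{-2}\log\kappa$ and $\eta^{-3}\log^2\kappa$ for large $\kappa$, and we conjecture that the first is correct. It would also be useful to characterize the designs whose sub-regressions can be made both shallow and short.

# Appendix

## 7 Proof of Theorem 1

### 7.1 Two rank-one formulas

Let $M$ be a positive definite form on a subspace $U$, and let $G$ be its inverse on $U$, extended by zero. Let $x$ be a vector with $g=x'Gx>0$.

Restricting $M$ to $U\cap x^\perp$ changes $G$ into

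$$G-\frac1g\,Gxx'G. \tag{5}$$

If $a\ge0$ and $ag<1$, then $M-axx'$ is still positive definite on $U$, and its inverse there is

$$G+\frac{a}{1-ag}\,Gxx'G. \tag{6}$$

These are the Schur complement and Sherman–Morrison formulas.

### 7.2 The layer is nearly uncorrelated

**Lemma 1.** *Assume (3) at the start of a pass. The matrices $K_\pm$ remain positive definite, and each index is eligible with probability at least $1/2$.*

**Proof.** Put $\Pi=\operatorname{diag}(p_j)$ and $u_j=r_j/\|r_j\|$. Condition (3) reads $\sum_jp_ju_ju_j'\prec I$. It implies

$$I+N\preceq\Pi^{-1}\qquad\text{and}\qquad\sum_kp_kN_{jk}^2\le1\quad\text{for every }j.$$

Also $-N\preceq I\preceq\Pi^{-1}$. So initially $K_\pm\succeq(\zeta-1)\Pi^{-1}\succ0$.

Fix a sign and drop it from the notation. For a pending $j$, let $K_{-j}$ be $K$ without row and column $j$, and let $n_j$ be the corresponding part of column $j$ of $N$. As long as $K\succ0$,

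$$s_j=\eta-n_j'K_{-j}^{-1}n_j\le\eta.$$

The preceding bounds show that initially $s_j\ge\eta-1/(\zeta-1)=7\eta/8$.

Consider the visit of $j$, and put $h=H_{jj}=1/(z_j+s_j)$ and $Q=He_je_j'H/h\succeq0$.

A refusal keeps $K$ positive definite and changes $H$ into $H-Q$, by (5). An acceptance subtracts $z_je_je_j'$ from $K$. It requires $s_j\ge\eta/2$, so $z_jh<1$. By (6), $K$ stays positive definite and $H$ becomes $H+(z_j/s_j)Q$.

For an eligible $j$,

$$\frac{s_j}{z_j+s_j}\ge\frac{\eta p_j}{2\zeta+\eta p_j}\ge\frac{\eta^2p_j}{16+2\eta+\eta^2}\ge q_j.$$

Equivalently, $q_jz_j/s_j\le1-q_j$. Thus the conditional expectation of $H$ does not increase at any visit, whether or not the index is eligible.

In particular, the expectation of $H_{jj}$ just before $j$ is visited is at most its initial value. Jensen's inequality for $t\mapsto1/t$ gives $\mathbb E s_j\ge7\eta/8$ at that time. Since $\eta-s_j\ge0$, Markov's inequality gives $\mathbb P(s_j<\eta/2)\le1/4$. A union bound over the two signs finishes the proof. □

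On the accepted indices, $K_\pm$ equals $\eta I\pm N$. Their correlation matrix $I+N$ therefore has its spectrum in $(1-\eta,1+\eta)$.

The same holds after adjoining the eligible index $j$ being visited, because accepting it would keep $K_\pm$ positive definite. If $P$ projects onto the orthogonal complement of the residuals accepted before $j$, it follows that

$$\|Pr_j\|^2\ge(1-\eta)\|r_j\|^2\ge\tfrac12\|r_j\|^2. \tag{7}$$

### 7.3 The criterion decreases

**Lemma 2.** *A pass preserves (3). Given the state before the pass, the new criterion satisfies*

$$\mathbb E\,\Phi_{\mathrm{new}}\le\Phi-\frac{\eta^2}{37}\Psi.$$

**Proof.** We show by induction that $T$ stays positive definite on the orthogonal complement of the accepted residuals. While this holds, $T\preceq I$ gives $B\succeq P$. We follow the quantity

$$F=\sum_{k\in\mathcal A}\frac{r_k'Br_k}{w_k},$$

computed with the current weights. Initially $F=\Phi$. Accepted indices contribute zero.

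Visiting a non-eligible index changes neither $B$ nor the weights. Let $j$ be eligible and put $g=r_j'Br_j$. By (7), $g\ge\|r_j\|^2/2$. Write $Q=Br_jr_j'B/g$.

- With probability $q_j$ the index is accepted, and $B$ becomes $B-Q$ by (5).
- With probability $1-q_j$ its weight increases by $a=q_j/g$. Since $ag=q_j<1$, formula (6) applies and $B$ becomes $B+\frac{q_j}{1-q_j}Q$.

Positive definiteness is preserved in both cases, and the expected change of $B$ is zero. So every term of $F$ with $k\ne j$ has expected change zero.

The term $k=j$ equals $g/w_j$ before the visit. It becomes $0$ in the first case and $g/[(1-q_j)(w_j+a)]$ in the second. Its expected decrease is

$$\frac g{w_j}-\frac g{w_j+a}=\frac{q_j}{w_j(w_j+a)}\ge\frac{\gamma}{1+2\gamma}\,\frac{\|r_j\|^2}{w_j}.$$

Here $w_j$ still has its value from the start of the pass, and we used $q_j=\gamma w_j\|r_j\|^2$ and $a\le2\gamma w_j$.

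Sum over $j$ and apply Lemma 1. As $\gamma\le1/72$, the total expected decrease is at least

$$\frac{\gamma}{2(1+2\gamma)}\Psi\ge\frac{\eta^2}{37}\Psi.$$

At the end of the pass the new residuals are $Pr_k$, where $P$ now accounts for the whole layer. The matrix $I-\sum_kw_kPr_kr_k'P$ equals the restriction of $T$ on the range of $P$, and the identity on its kernel. So it is positive definite, and its criterion is the final value of $F$. Discarding covariates increases this matrix and removes nonnegative terms from (4), so it can only lower the criterion. □

### 7.4 Conclusion of the proof

Halving the weights replaces $T$ by $(I+T)/2\succeq I/2$. The new criterion is then at most $4\Psi$, which is less than $\Phi/2$ when $\Phi>8\Psi$. When $\Phi\le8\Psi$, Lemma 2 applies. Every round therefore satisfies

$$\mathbb E\,\Phi_{\mathrm{new}}\le(1-\eta^2/300)\,\Phi.$$

Initially $T\succeq I/2$, so $\Phi\le4d^2$. While some $j$ is active, $w_j\|r_j\|^2<1$ gives

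$$\Phi\ge\frac{\|r_j\|^2}{w_j}\ge\|r_j\|^4\ge\delta^2.$$

Set $\Phi=0$ after termination. By Markov's inequality, the algorithm is still running after $t$ rounds with probability at most $4d^2\delta^{-2}e^{-t\eta^2/300}$. For $t=\lceil600\,\eta^{-2}\log(3d/\delta)\rceil$ this is at most $4/9$.

So the expected number of attempts is below two. A round creates at most one layer, which proves item 1. It costs $O(d^3)$ operations, using (5) and (6) at each visit. The structure is $\eta$-decorrelating by Section 7.2, and item 2 follows from the discarding rule.

For item 3, write $S=S_L$. Every conditional covariance has diagonal entries at least $\delta$, hence eigenvalues at least $\delta/2$. Multiplying their determinants gives $\det\Sigma_{SS}\ge(\delta/2)^{|S|}$. Expanding in principal minors,

$$\det(I+6\Sigma/\delta)\ge(6/\delta)^{|S|}\det\Sigma_{SS}\ge3^{|S|}.$$

Finally, suppose $\Sigma$ is invertible. The squared distance from $x_j$ to the span of all other covariates is $1/(\Sigma^{-1})_{jj}\ge1/V(\Sigma)$. So nothing is discarded when $\delta=1/V(\Sigma)$. □

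## 8 Proof of Theorem 2

### 8.1 One approximate linear constraint

Here $\Sigma=I-\mathbf 1\mathbf 1'/(d+1)$, so $V(\Sigma)=2d/(d+1)$.

If $m$ covariates remain after some layers, their conditional covariance is the inverse of the corresponding block of $\Sigma^{-1}$, namely $I-\mathbf 1\mathbf 1'/(m+1)$. The correlation matrix of $b$ of them has the eigenvalue $(m+1-b)/m$. The next layer must therefore have size $b\le1+\eta m$.

Consequently each layer multiplies $m+1/\eta$ by at least $1-\eta$. A complete structure satisfies $(1-\eta)^L(d+1/\eta)\le1/\eta$. Since $-\log(1-\eta)\le2\eta$, part (a) follows. □

### 8.2 Cauchy matrices

For $1\le i,j\le k$ let $t_i=k+i$ and $\Sigma_{ij}=1/(t_i+t_j)$. This is the Gram matrix of the linearly independent functions $u\mapsto e^{-t_iu}$ in $L^2(0,\infty)$. All its correlations are at least $2\sqrt2/3$. Regressing on covariate $l$ gives the classical identity

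$$\frac1{t_i+t_j}-\frac{2t_l}{(t_i+t_l)(t_j+t_l)}=\frac1{t_i+t_j}\cdot\frac{t_i-t_l}{t_i+t_l}\cdot\frac{t_j-t_l}{t_j+t_l}.$$

Conditioning thus only rescales the remaining rows and columns. Absolute correlations stay above $1/2$, so no layer contains two of these covariates.

Iterating the identity shows that the inflation factor of covariate $i$ is

$$\prod_{l\ne i}\Big(\frac{t_i+t_l}{t_i-t_l}\Big)^2\le\Big(\frac{(4k)^{k-1}}{(i-1)!\,(k-i)!}\Big)^2\le(8e)^{2(k-1)}\le500^{k-1}.$$

We used $(i-1)!\,(k-i)!\ge(k-1)!/2^{k-1}$ and $k^{k-1}/(k-1)!\le e^{k-1}$. Adding $d-k$ independent covariates proves (b). □

### 8.3 Products of Gaussian matrices

Let $G_1,\dots,G_m$ be independent $2d\times2d$ standard Gaussian matrices. Let $M$ consist of the first $d$ columns of $G_m\cdots G_1$, and put $\Sigma=M'M$. The hypotheses give $d\ge256m^3$.

**Conditioning.** For $n\ge d$, the singular values of an $n\times d$ standard Gaussian matrix lie in $[\sqrt n-\sqrt d-t,\sqrt n+\sqrt d+t]$ with probability at least $1-2e^{-t^2/2}$ [5].

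Apply this with $n=2d$ and $t=\sqrt d/10$ to each $G_k$, restricted to the $d$-dimensional subspace produced by the earlier factors. Each squared ratio of extreme singular values is then below $65$. Hence $\kappa(\Sigma)\le65^m$, except with probability at most $2me^{-d/200}<0.6$.

**Principal minors.** Put $h(S)=\log\det\Sigma_{SS}$. By rotational invariance and Bartlett's decomposition, $h(S)$ is distributed as a sum of independent variables $\log\chi^2_{2d-i}$, with $m$ copies for each $0\le i<|S|$. With $\psi$ the digamma function, its mean is $f(|S|)$, where

$$f(s)=m\sum_{i<s}\big(\log2+\psi(d-i/2)\big).$$

The derivative $\psi_1$ of $\psi$ satisfies $1/x\le\psi_1(x)\le2/x$ for $x\ge1$. For $\nu\ge d$ and $|t|\le d/4$, the centered cumulant generating function of $\log\chi^2_\nu$ is thus

$$\log\Gamma(\nu/2+t)-\log\Gamma(\nu/2)-t\psi(\nu/2)\le4t^2/d.$$

There are at most $md$ summands. Chernoff's bound with $t=\frac12\sqrt{d/m}$ gives

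$$\mathbb P\big(|h(S)-f(|S|)|>4\sqrt{md}\big)\le2e^{-d}.$$

Since $2^{d+1}e^{-d}<0.4$, we can fix an outcome with $\kappa(\Sigma)\le65^m$ and $|h(S)-f(|S|)|\le4\sqrt{md}$ for every $S$.

**Size of a layer.** Let $J$ be a layer of an $\eta$-decorrelating structure, and $S$ the union of the earlier layers. Choose disjoint $A,B\subseteq J$ of size $a=\lfloor|J|/2\rfloor$, and put

$$\Delta=h(S\cup A)+h(S\cup B)-h(S)-h(S\cup A\cup B).$$

With $s=|S|$, the bound $\psi_1(x)\ge1/x$ gives $2f(s+a)-f(s)-f(s+2a)\ge ma^2/(2d)$. Therefore

$$\Delta\ge\frac{ma^2}{2d}-16\sqrt{md}.$$

Let $R$ be the correlation matrix of the residuals indexed by $A\cup B$, with eigenvalues $\lambda_i\in[1-\eta,1+\eta]$. Hadamard's inequality and $\operatorname{tr}R=2a$ give

$$\Delta=\log\frac{\det R_{AA}\det R_{BB}}{\det R}\le\sum_i(\lambda_i-1-\log\lambda_i)\le2a\eta^2.$$

Comparing the two bounds yields $a\le8\max\{\eta^2d/m,\ d^{3/4}m^{-1/4}\}$. As $d\ge m^3\eta^{-8}$, the maximum is $\eta^2d/m$, which is at least $1$. Hence $|J|\le2a+1\le17\eta^2d/m$, and (c) follows. □

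## 9 Proof of Theorem 3

### 9.1 Tools

We use two published results.

**Signing** ([12], Corollary 1.6). *For any vectors $u_1,\dots,u_n$ there are signs $\xi_i\in\{-1,1\}$ with*

$$\Big\|\sum_i\xi_iu_iu_i'\Big\|\le4\,\Big\|\sum_i\|u_i\|^2u_iu_i'\Big\|^{1/2}.$$

**Multi-paving** ([16], Theorem 1). *Given $k$ symmetric matrices of the same size, with zero diagonal and norm at most $1$, and given $0<\epsilon<1$, the indices can be partitioned into at most $18k\epsilon^{-2}$ sets such that every corresponding principal submatrix of every matrix has largest eigenvalue less than $\epsilon$.*

We proceed by splitting layers into ordered parts, which does not affect the other layers. If a layer has conditional covariance $C$, the conditional covariance $\tilde C$ of any of its parts $A$ satisfies

$$\tilde C\preceq C_{AA},\qquad \tilde C^{-1}\preceq(C^{-1})_{AA}. \tag{8}$$

The two bounds correspond to conditioning on none, or on all, of the other covariates of the layer.

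We also use an elementary fact: if a positive definite matrix has condition number at most $\rho$, its correlation matrix has spectrum in $[1/\rho,\rho]$.

### 9.2 Reducing the inflation factors

The first lemma is a nested version of the local maximal volume argument used for rank-revealing factorizations [8].

**Lemma 3.** *For $\theta>1$ there is a complete structure with at most $L=\max\{1,\lceil\log V(\Sigma)/\log\theta\rceil\}$ layers in which every conditional covariance $C$ has $V(C)\le\theta$.*

**Proof.** Rescale $\Sigma$ to have unit diagonal. Among all chains $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_L=\{1,\dots,d\}$, choose one maximizing

$$\sum_{\ell=1}^{L-1}\log\det(\theta^\ell\,\Sigma_{S_\ell S_\ell}).$$

Let $v(j\mid S)$ be the squared norm of the residual of $x_j$ on $S$, and take $j\in S_\ell\setminus S_{\ell-1}$.

If $\ell>1$, adding $j$ to $S_{\ell-1}$ cannot increase the sum, so $v(j\mid S_{\ell-1})\le\theta^{1-\ell}$. This also holds for $\ell=1$.

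If $\ell<L$, removing $j$ from $S_\ell$ cannot increase the sum, so $v(j\mid S_\ell\setminus\{j\})\ge\theta^{-\ell}$. This also holds for $\ell=L$, because $\theta^L\ge V(\Sigma)$.

The ratio of these two quantities is the inflation factor of $j$ in its layer, and it is at most $\theta$. □

### 9.3 Removing extreme eigenvalues

Put $\lambda=384$ and $\operatorname{ex}(C)=\max\{\|C\|-\lambda,0\}$.

**Lemma 4.** *Suppose a layer has conditional covariance $C$ with $C_{ii}\le1$ and $(C^{-1})_{ii}\le2$ for all $i$. It can be split into two ordered parts, possibly empty, whose conditional covariances $C_1,C_2$ satisfy*

$$\operatorname{ex}(C_1)\le\tfrac34\operatorname{ex}(C),\qquad \operatorname{ex}(C_2^{-1})\le\tfrac34\operatorname{ex}(C^{-1}),\qquad \operatorname{ex}(C_1^{-1})=\operatorname{ex}(C_2)=0.$$

**Proof.** Let $a_i=C^{1/2}e_i$ and $b_i=C^{-1/2}e_i$, and form the stacked vectors

$$u_i=\big((C+\lambda I)^{-1/2}a_i,\ (C^{-1}+\lambda I)^{-1/2}b_i\big).$$

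Then $\|u_i\|^2\le3/\lambda$ and $\sum_iu_iu_i'\preceq2I$. The signing theorem gives signs with $\|\sum_i\xi_iu_iu_i'\|\le4\sqrt{6/\lambda}=1/2$.

Let $A$, the first part, and $B$, the second, be the two sign classes. Put $T_A=\sum_{i\in A}a_ia_i'$ and $T_B=C-T_A$. The first diagonal block of the signed sum gives

$$\pm(T_A-T_B)\preceq\tfrac12(C+\lambda I). \tag{9}$$

Hence $\|C_1\|=\|T_A\|\le\frac34\|C\|+\frac14\lambda$.

If a unit vector $y$ is orthogonal to all $a_i$ with $i\in A$, then (9) gives $y'T_By\le\frac12(y'T_By+\lambda)$, that is, $y'T_By\le\lambda$. The matrix $C_2$ is the Gram matrix of the projections of $(a_i)_{i\in B}$ on the space of such vectors. So $\|C_2\|\le\lambda$.

Finally, $C_2^{-1}=(C^{-1})_{BB}$, and $C_1^{-1}$ is the Schur complement of this block in $C^{-1}$. The same argument for the vectors $b_i$, with $A$ and $B$ exchanged, gives the two remaining bounds. □

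### 9.4 Conclusion of the proof

Write $V=V(\Sigma)$ and $\kappa=\kappa(\Sigma)$.

**Step 1.** Apply Lemma 3 with $\theta=1+\eta/4$, obtaining $O(\eta^{-1}\log(2V))$ layers. Rescale the covariates so that each conditional covariance $C$ has unit diagonal. Before rescaling, (8) bounds its condition number by $\kappa$. So now

$$C_{ii}\le1,\qquad (C^{-1})_{ii}\le1+\eta/4,\qquad \|C\|\le\kappa,\qquad\|C^{-1}\|\le\kappa.$$

By (8), these bounds survive every further splitting.

**Step 2.** Split each layer once by Lemma 4. Then repeatedly split its first part and its last part. All intermediate parts have $\operatorname{ex}(C)=\operatorname{ex}(C^{-1})=0$, and each splitting multiplies the excess of the outer part by at most $3/4$. After $O(\log(2\kappa))$ splittings per layer, every part has $\|C\|\le385$ and $\|C^{-1}\|\le385$.

**Step 3.** In each part, apply multi-paving with $\epsilon=\eta/1540$ to the two matrices

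$$\frac{C-\operatorname{diag}C}{385}\qquad\text{and}\qquad\frac{C^{-1}-\operatorname{diag}C^{-1}}{385}.$$

This gives $O(\eta^{-2})$ sets $A$ with $C_{AA}\preceq(1+\eta/4)I$ and $(C^{-1})_{AA}\preceq(1+\eta/2)I$. Order them arbitrarily.

By (8), each final conditional covariance has condition number at most $(1+\eta/4)(1+\eta/2)\le1+\eta$. Its correlation matrix therefore has spectrum in $[1-\eta,1+\eta]$. Multiplying the counts of the three steps proves the theorem. □
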